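\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\smax}{\sigma_\mathtt{max}}
\newcommand{\lse}{f_\mathtt{LSE}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Sublinear Spectral Functions Are as Easy to Smooth\\ as Their Diagonals, up to an Absolute Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
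We study smoothings of convex functions of eigenvalues in an arbitrary unitarily invariant norm. For every sublinear spectral function, we prove that the optimal smoothing error is within an absolute constant of the optimal error for its restriction to diagonal matrices. The usual construction, evaluating a vector smoothing at the eigenvalues, does not achieve this: we exhibit a smoothing of the max function in $\R^d$ for which it loses a factor of order $d$ in the spectral norm. Instead, we multiply the eigenvalues by independent uniform random variables and average. For a differentiable convex function invariant under permutations and sign changes, this preserves the modulus of continuity of the gradient up to an absolute constant, at every scale and in every such norm. As a second consequence, online linear optimization over a unitarily invariant compact convex set, with gains bounded in a unitarily invariant norm, has minimax regret within an absolute constant of its vector counterpart at every horizon.
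\end{abstract}

\section{Introduction}

This paper compares the cost of smoothing a function of a vector with the cost of smoothing the same function of a matrix's eigenvalues. Let $d\geq2$, let $\Sym^d$ denote either the real symmetric or the complex Hermitian $d\times d$ matrices, and let $\lambda(X)$ list the eigenvalues of $X$ in decreasing order. Call a function on $\R^d$ \emph{absolutely symmetric} if it is invariant under both permutations and sign changes of the coordinates.

Throughout, $\|\cdot\|$ is an arbitrary absolutely symmetric norm on $\R^d$ and $\|\cdot\|_*$ is its dual. The norm of a matrix means the norm of its singular values. Every unitarily invariant norm arises this way; for example, the infinity norm gives the spectral norm. A function of vectors or matrices is $L$-smooth if
$$\|\nabla f(x)-\nabla f(y)\|_*\leq L\|x-y\|\qquad\forall x,y.$$

Let $K\subset\R^d$ be nonempty, compact, convex, and permutation invariant, and set $\cK=\{W\in\Sym^d:\lambda(W)\in K\}$. The support function $\sigma(x)=\max_{w\in K}\ip{w,x}$ is a general permutation invariant sublinear function, and $\sigma\circ\lambda$ is the support function of $\cK$. Examples of $\sigma\circ\lambda$ include the largest eigenvalue, sums of eigenvalues with decreasing weights, and all unitarily invariant norms. The optimal smoothing error is
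$$\delta^\star(\sigma):=\begin{cases}\inf_f&\sup_x|f(x)-\sigma(x)|\\ \mathrm{s.t.}&f\colon\R^d\to\R\text{ is convex and $1$-smooth in }\|\cdot\|,\end{cases}$$
and $\delta^\star(\sigma\circ\lambda)$ is defined in the same way on $\Sym^d$. Two applications make the ratio of these quantities important.

\noindent{\it (i) In semidefinite optimization,} smoothing an objective and applying an accelerated method gives an iteration bound whose leading term scales with the square root of the smoothing error~\cite{Nesterov2005,Beck2012}. By conjugation, $2\delta^\star(\sigma)$ is also the least range of a function on $K$ that is $1$-strongly convex in $\|\cdot\|_*$, and likewise for $\cK$. The ratio therefore measures the price of noncommutativity both for smoothing methods and for the design of prox-functions.

\noindent{\it (ii) In online learning,} a learner repeatedly selects $w_t\in K$, after which an adversary reveals a gain vector with $\|h_t\|\leq1$. Write $R_T(K)$ for the minimax value of the regret
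$$\sigma\Big(\sum_{t=1}^Th_t\Big)-\sum_{t=1}^T\ip{w_t,h_t},$$
and $R_T(\cK)$ for the value of the same game played with matrices. The matrix learner must find eigenvectors as well as eigenvalues. Even so, several matrix algorithms enjoy the same guarantees as their vector versions, and Warmuth~\cite{Warmuth2007} asked when this ``free matrix lunch'' occurs.

Samakhoana and Grimmer~\cite{SG2025} studied $\smax(x)=\max_ix_i$ in the infinity norm. They showed that $\lse(x)=\ln\sum_i e^{x_i}$, suitably shifted, is within a small constant of optimal. They also noted that their lower bound passes to the largest eigenvalue by restricting to diagonal matrices. It remains of the right order there, because $\ln\tr e^X$ happens to be $1$-smooth in the spectral norm. Restriction to the diagonal gives a lower bound for every $\sigma$ and every norm, whereas the upper bound uses special properties of the exponential. We ask whether the diagonal always determines the right order.

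\subsection{Our Contributions}

The customary way to move a function $f$ from vectors to matrices is to form $f\circ\lambda$. Davis's theorem~\cite{Davis1957} says that this preserves convexity, which has the following standard consequence.

\begin{proposition}\label{prop:davis}
If $f\colon\R^d\to\R$ is convex, permutation invariant, and $1$-smooth in the infinity norm, then $f\circ\lambda$ is $d$-smooth in the spectral norm.
\end{proposition}

\noindent Indeed, $f$ and $\frac12\|\cdot\|_2^2-f$ are both convex, so $f\circ\lambda$ is $1$-smooth in the Frobenius norm. Converting the primal and dual norms costs $\sqrt d$ each.

Our main result removes all dependence on the dimension, in every norm, by changing the construction. It applies to any degree of regularity, as measured by
$$\omega_f(t):=\sup\{\|\nabla f(x)-\nabla f(y)\|_*:\|x-y\|\leq t\}.$$
We write $\odot$ for the coordinate-wise product.

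\begin{theorem}\label{thm:lift}
Let $f\colon\R^d\to\R$ be convex and differentiable.
\begin{enumerate}
\item[(a)] Suppose $f$ is absolutely symmetric, and let $\xi$ be uniform on $[-1,1]^d$. Then
\begin{equation}\label{eq:lift}
F(X):=\E\,f\big(2\xi\odot\lambda(X)\big)
\end{equation}
is convex and differentiable, with $f(\lambda(X))\leq F(X)\leq f(2\lambda(X))$. In every absolutely symmetric norm,
$$\omega_F(t)\leq400\,\omega_f(t)\qquad\forall t>0.$$
If $f$ is $L$-smooth, then $F$ is $20L$-smooth.
\item[(b)] Suppose $f$ is only permutation invariant. Then some convex differentiable $F\colon\Sym^d\to\R$ has $F\geq f\circ\lambda$, $F(0)=f(0)$, and $\omega_F\leq C\omega_f$ in every absolutely symmetric norm, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

For sublinear targets, the dilation in~\eqref{eq:lift} is harmless. This answers the question above.

\begin{theorem}\label{thm:smoothing}
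There is an absolute constant $C$ such that, for every $d$, every permutation invariant sublinear $\sigma\colon\R^d\to\R$, and every absolutely symmetric norm,
$$\delta^\star(\sigma)\leq\delta^\star(\sigma\circ\lambda)\leq C\,\delta^\star(\sigma).$$
If $\sigma$ is absolutely symmetric, one may take $C=20$.
\end{theorem}

Hence any bound on $\delta^\star(\sigma)$, upper or lower, carries over to matrices up to a constant, as does any bound on the best prox-function for $K$. Smoothings only yield regret bounds proportional to $\sqrt T$, which can be far from optimal when $d$ is large relative to $T$. Since Theorem~\ref{thm:lift} holds at each scale separately, it also covers that regime.

\begin{theorem}\label{thm:regret}
There is an absolute constant $C'$ such that, for every $d$, every nonempty permutation invariant compact convex $K\subset\R^d$, every absolutely symmetric norm, and every $T\geq1$,
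$$R_T(K)\leq R_T(\cK)\leq C'R_T(K).$$
\end{theorem}

So, for linear gains from a unitarily invariant ball, Warmuth's free lunch always occurs up to a constant. Appendix~\ref{app:rect} extends these results to singular values of rectangular matrices.

Finally, some modification of $f\circ\lambda$ is necessary. The factor $d$ in Proposition~\ref{prop:davis} has the right order, even among smoothings of the max function with logarithmic error.

\begin{theorem}\label{thm:failure}
For every $d\geq2$, there is a convex permutation invariant $f\colon\R^d\to\R$ that is $1$-smooth in the infinity norm and satisfies $0\leq f-\smax\leq3\ln(d)+1$, but for which $f\circ\lambda$ is not $L$-smooth in the spectral norm for any $L<\lfloor d/2\rfloor/12$.
\end{theorem}

We have not optimized constants; without sign invariance, our $C$ is of order $10^5$. We also make no claim about the cost of evaluating the resulting smoothings. The best constant in Theorem~\ref{thm:smoothing} remains open, including whether it equals one.

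\subsection{Related Works}

\noindent{\bf Transfer Principles for Spectral Functions.} Convexity~\cite{Davis1957}, conjugates and gradients~\cite{Lewis1996}, and twice differentiability~\cite{LewisSendov2001} all pass from $f$ to $f\circ\lambda$. So does Euclidean smoothness, a setting in which optimal smoothings of sublinear functions are known exactly~\cite{SGcones}. Theorem~\ref{thm:failure} shows that non-Euclidean smoothness does not belong on this list, and Theorem~\ref{thm:lift} supplies a replacement.

\noindent{\bf Smoothness of Trace Functions.} The closest earlier results in optimization concern functions built from $\tr\varphi(X)$ for a scalar function $\varphi$. Nesterov~\cite{Nesterov2007} treated power series with nonnegative coefficients, which includes the entropic smoothing still in use for eigenvalue problems~\cite{Hendrych2026}. Juditsky and Nemirovski~\cite{JN2008} assumed that divided differences of $\varphi'$ are controlled by the endpoint values of $\varphi''$. See~\cite{KST2012} for applications to learning. The idea of charging each divided difference to its two indices comes from these works. Here such a bound is produced by averaging, for functions with no separable structure.

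\noindent{\bf Geometry of Unitary Ideals.} The moduli of smoothness of Schatten norms were determined up to constants by Tomczak-Jaegermann~\cite{TJ1974}, and sharp inequalities were proven by Ball, Carlen, and Lieb~\cite{BCL1994}. More general sequence spaces were related to their matrix ideals in~\cite{GTJ1983,TJ1984}, under convexity and concavity hypotheses on the norm. To our knowledge, no earlier comparison has an absolute constant for all norms while allowing the smoothed function to be unrelated to the norm. Bounding a Schur multiplier through its Fourier transform, as in Lemma~\ref{lem:commutator}, is a standard device for operator Lipschitz functions~\cite{AP2016}.

\noindent{\bf Online Learning with Matrices.} Earlier instances of the free lunch, such as online principal component analysis~\cite{WK2008}, were established by analyzing particular algorithms. Our proof of Theorem~\ref{thm:regret} starts only from the value of the vector game. It turns that value into a potential by taking a supremum over martingales, following Pisier~\cite{Pisier1975} and its use in online learning by Srebro, Sridharan, and Tewari~\cite{SST2011}.

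\subsection{The Box Average as a Common Budget for Curvature}

We first explain informally why~\eqref{eq:lift} should work. For smooth $f$ and distinct $x_i$, the second derivative of $f\circ\lambda$ at $\diag(x)$ in a direction $H$ with diagonal $h$ is~\cite{LewisSendov2001}
$$\ip{h,\nabla^2f(x)h}+\sum_{i\neq j}\frac{\partial_if(x)-\partial_jf(x)}{x_i-x_j}|H_{ij}|^2.$$
The $(i,j)$ quotient records the curvature of $f$ along the segment that exchanges $x_i$ and $x_j$. Smoothness limits the curvature at each point, but different pairs use different segments. A function can therefore spend its whole allowance once for each of $d/2$ disjoint pairs, and one matrix direction collects all of it. This is the source of Theorem~\ref{thm:failure}.

Now replace $f(x)$ by its average over the box $\prod_i[-|x_i|,|x_i|]$, and let $D_i$ be the average of $\partial_{ii}f$ over this box. For absolutely symmetric $f$, the new $(i,j)$ quotient turns out to be at most $D_i+D_j$. All the $D_i$ are averages against one measure, so they share one allowance: $\sum_iD_ik_i^2\leq L\|k\|^2$ for every $k$. The off-diagonal sum is then at most $2\tr(\diag(D)H^2)\leq2L\|H\|^2$. The formal proof replaces second derivatives by increments, so that it works at each scale.

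\section{Proof of Theorem~\ref{thm:lift} -- A Dimension-Free Lift}\label{sec:lift}

We use three classical facts. In the real case, ``unitary'' means orthogonal.
\begin{itemize}
\item If $f$ is convex, differentiable, and permutation invariant, then $f\circ\lambda$ is convex and differentiable, with gradient $U\diag(\nabla f(x))U^*$ at $U\diag(x)U^*$ for unitary $U$~\cite{Lewis1996}.
\item One has $\|\lambda(X)-\lambda(Y)\|\leq\|X-Y\|$ for all $X,Y\in\Sym^d$~\cite{Bhatia1997}.
\item The matrix norms $\|\cdot\|$ and $\|\cdot\|_*$ are dual under $\ip{B,Z}=\tr(Z^*B)$, both on all matrices and on $\Sym^d$~\cite{Bhatia1997,Lewis1996}.
\end{itemize}
An absolutely symmetric convex function is nondecreasing in each $|x_i|$. Subdividing a segment gives $\omega_f(at)\leq a\omega_f(t)$ for positive integers $a$. Hence any linear map $J$ of norm at most $a$ has
\begin{equation}\label{eq:chain}
\omega_{f\circ J}\leq a^2\omega_f.
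\end{equation}
For a vector $y$, we write $[y,U]=\diag(y)U-U\diag(y)$, which has entries $(y_i-y_j)U_{ij}$.

Assume first that $f$ is absolutely symmetric, and define
$$\bar f(x):=\E\,f(\xi\odot x),$$
so that $F(X)=\bar f(2\lambda(X))$. The function $\bar f$ is convex, differentiable, and absolutely symmetric. Since $\E\,2|\xi_i|=1$, Jensen's inequality and monotonicity give $f(x)\leq\bar f(2x)\leq f(2x)$. The formula $\nabla\bar f(x)=\E\,\xi\odot\nabla f(\xi\odot x)$ gives $\omega_{\bar f}\leq\omega_f$. It remains to control the effect of rotating the eigenvectors.

Fix $x\in\R^d$ and put $g=\nabla\bar f(x)$, $r_i=|x_i|$, and $z=\xi\odot x$. By convexity and symmetry, $g_ix_i\geq0$ and $(g_i-g_j)(x_i-x_j)\geq0$. Moreover, $g_i=0$ if $x_i=0$, and $g_i=g_j$ if $x_i=x_j$. Define the even convex functions
$$\varphi_i(u):=\E\,f(z_1,\dots,z_{i-1},u,z_{i+1},\dots,z_d)$$
and, for $t\geq0$,
$$G_i(t):=\frac{\varphi_i(r_i)-\varphi_i((r_i-t)_+)}{r_i},$$
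with $G_i=0$ if $r_i=0$. Each $G_i$ is concave and nondecreasing, with $G_i(0)=0$. Our first lemma bounds differences between coordinates of $g$ by these functions. Let $g^+$ and $g^-$ denote the positive and negative parts of $g$, so that $g=g^+-g^-$.

\begin{lemma}\label{lem:differences}
For $y=g^+$ and for $y=g^-$, one has $y_i-y_j\leq G_i(|x_i-x_j|)$ for all $i,j$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:differences}]
Replacing $x$ by $-x$ exchanges $g^+$ and $g^-$ and fixes each $G_i$, so consider $y=g^+$. The claim is trivial unless $x_i>0$ and $x_i>x_j$. Write $a=x_i$ and $b=x_j$. Since $\bar f(x)=\frac1a\int_0^a\varphi_i(u)\,du$ and $\varphi_i$ does not depend on $x_i$,
\begin{equation}\label{eq:gradient}
g_i=\frac{\varphi_i(a)-\bar f(x)}{a},\qquad\varphi_i(0)\leq\bar f(x)\leq\varphi_i(a).
\end{equation}
If $b\leq0$, this gives $y_i-y_j=g_i\leq G_i(a)=G_i(a-b)$.

Suppose $0<b<a$. Let $p(u,v)$ be the expectation of $f(z)$ with coordinates $i$ and $j$ replaced by $u$ and $v$. It is symmetric in $(u,v)$ and nondecreasing in $|v|$, so
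$$\varphi_j(b)=\frac1a\int_0^ap(u,b)\,du=\frac1a\int_0^ap(b,v)\,dv\geq\frac1b\int_0^bp(b,v)\,dv=\varphi_i(b).$$
Applying~\eqref{eq:gradient} at index $j$, where the numerator is nonnegative,
$$g_j=\frac{\varphi_j(b)-\bar f(x)}{b}\geq\frac{\varphi_j(b)-\bar f(x)}{a}\geq\frac{\varphi_i(b)-\bar f(x)}{a}.$$
Therefore $g_i-g_j\leq(\varphi_i(a)-\varphi_i(b))/a=G_i(a-b)$.
\end{proof}

Next, we show that the functions $G_i$ obey a common budget.

\begin{lemma}\label{lem:budget}
For every nonnegative $k\in\R^d$, one has $\sum_ik_iG_i(k_i)\leq\|k\|\,\omega_f(\|k\|)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:budget}]
We take one step of a random walk in the box. Let $\kappa_i=\min\{k_i,r_i\}$ and draw uniform signs $e_i$, independent of each other and of $z$. Set
$$(z_i',w_i)=\begin{cases}(z_i+e_i\kappa_i,\ e_ik_i)&\text{if }r_i>0\text{ and }|z_i+e_i\kappa_i|\leq r_i,\\(z_i,\ 0)&\text{otherwise.}\end{cases}$$
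The map sending $(z_i,e_i)$ to $(z_i',-e_i)$ in the first case, and fixing it in the second, is a measure-preserving involution. Hence $(z,z',w)$ and $(z',z,-w)$ have the same law.

When $|z_i|\leq r_i-\kappa_i$, the two signs contribute opposite values of $w_i$. Otherwise only the step toward zero is taken. Thus
$$\E[w_i\mid z]=-\tfrac12k_i\sign(z_i)\,1\{|z_i|>r_i-\kappa_i\}.$$
It follows that
$$\E\ip{\nabla f(z')-\nabla f(z),w}=-2\,\E\ip{\nabla f(z),w}=\sum_{i:\,r_i>0}\frac{k_i}{r_i}\int_{r_i-\kappa_i}^{r_i}\varphi_i'(u)\,du=\sum_ik_iG_i(k_i).$$
The left side is at most $\|k\|\,\omega_f(\|k\|)$, because $\|z'-z\|\leq\|k\|$ and $\|w\|\leq\|k\|$.
\end{proof}

Now consider $X,Y\in\Sym^d$ with $\|X-Y\|\leq t$. After a change of basis, $X=\diag(x)$ and $Y=U\diag(x')U^*$ with $x=\lambda(X)$ and $x'=\lambda(Y)$. Then $\|x-x'\|\leq t$. Passing through the intermediate matrix $U\diag(x)U^*$ gives
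\begin{equation}\label{eq:reduction}
\|[x,U]\|\leq2t,\qquad\|\nabla(\bar f\circ\lambda)(X)-\nabla(\bar f\circ\lambda)(Y)\|_*\leq\|[g,U]\|_*+\omega_f(t).
\end{equation}

When $f$ is $L$-smooth, we can conclude directly. Let $D_i$ be the right derivative of $G_i$ at zero. Scaling $k$ to zero in Lemma~\ref{lem:budget} shows $\sum_iD_ik_i^2\leq L\|k\|^2$. For any $d\times d$ matrix $Z$, the diagonals of $ZZ^*$ and $Z^*Z$ are convex combinations of permutations of its squared singular values. Hence
$$\sum_{i,j}(D_i+D_j)|Z_{ij}|^2\leq2L\|Z\|^2.$$
Lemma~\ref{lem:differences} and concavity give $|g_i-g_j|\leq(D_i+D_j)|x_i-x_j|$. By Cauchy--Schwarz,
$$|\ip{[g,U],Z}|\leq\sum_{i,j}(D_i+D_j)\,|[x,U]_{ij}|\,|Z_{ij}|\leq2L\,\|[x,U]\|\,\|Z\|.$$
By~\eqref{eq:reduction}, $\bar f\circ\lambda$ is $5L$-smooth, and so $F$ is $20L$-smooth.

For a general modulus, we need a commutator estimate that uses the budget at only one scale. Its proof treats small differences $y_i-y_j$ in the spectral norm and large differences by Cauchy--Schwarz, with a cutoff that depends on both the row and the singular value being tested.

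\begin{lemma}\label{lem:commutator}
Let $G_1,\dots,G_d$ be concave nondecreasing functions on $[0,\infty)$ that vanish at zero, and let $\tau>0$. Suppose $\sum_ik_iG_i(k_i)\leq A$ for all nonnegative $k$ with $\|k\|\leq\tau$. Let $x,y\in\R^d$ satisfy
$$(x_i-x_j)(y_i-y_j)\geq0,\qquad y_i-y_j\leq G_i(|x_i-x_j|)\qquad\forall i,j.$$
Then every unitary $U$ with $\|[x,U]\|\leq\tau$ has $\|[y,U]\|_*\leq24A/\tau$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:commutator}]
Put $\Delta_{ij}=(y_i-y_j)_+$, $t_{ij}=|x_i-x_j|$, and $B_{ij}=\Delta_{ij}U_{ij}$. If $\tilde B$ is the corresponding matrix for $U^*$, then $[y,U]=B-\tilde B^*$. Since $\|[x,U^*]\|=\|[x,U]\|$, it suffices to prove $\|B\|_*\leq12A/\tau$. Note that $\Delta_{ij}>0$ forces $x_i>x_j$, so
$$Q:=\ip{B,[x,U]}=\sum_{i,j}|U_{ij}|^2\Delta_{ij}t_{ij}\geq0.$$
We will show that
\begin{equation}\label{eq:bootstrap}
|\ip{B,Z}|\leq2\sqrt{AQ}+5A\qquad\text{whenever }\|Z\|\leq\tau.
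\end{equation}
Taking $Z=[x,U]$ then gives $\sqrt Q\leq(1+\sqrt6)\sqrt A$. Substituting this back bounds the right side by $(7+2\sqrt6)A\leq12A$, as required.

Write a singular value decomposition $Z=\sum_\ell s_\ell u_\ell v_\ell^*$ with all $s_\ell>0$, so that
\begin{equation}\label{eq:expansion}
\ip{B,Z}=\sum_{i,\ell}s_\ell\,\overline{u_\ell(i)}\,(Bv_\ell)_i.
\end{equation}
If $G_i\equiv0$, row $i$ of $B$ vanishes, and we omit that index from the sums over rows below. Every other $G_i$ is positive on $(0,\infty)$.

Let $c_{i\ell}=s_\ell G_i(s_\ell)$. By hypothesis, every matching between rows and singular values has total weight at most $A$ under $c$. Linear programming duality for bipartite matching provides $\alpha_i,\beta_\ell\geq0$ with
\begin{equation}\label{eq:duals}
c_{i\ell}\leq\alpha_i+\beta_\ell,\qquad\sum_i\alpha_i+\sum_\ell\beta_\ell\leq A.
\end{equation}
The array $|u_\ell(i)|^2$ has row and column sums at most one, so
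\begin{equation}\label{eq:stochastic}
\sum_{i,\ell}c_{i\ell}|u_\ell(i)|^2\leq A.
\end{equation}

\emph{Choice of cutoffs.} For $t>0$, let $m_i(t)$ be the integer $m$ with $2^{-m-1}<G_i(t)/t\leq2^{-m}$. By concavity, $m_i$ is nondecreasing. Given $i$ and $\ell$, let $s$ be the smallest positive singular value of $Z$ with $m_i(s)=m_i(s_\ell)$. Let $\theta_{i\ell}$ be the integer power of two in $[G_i(s),2G_i(s))$. Then $\theta_{i\ell}$ depends only on $i$ and $m_i(s_\ell)$, and
\begin{equation}\label{eq:cutoffs}
\tfrac12s_\ell\theta_{i\ell}\leq c_{i\ell},\qquad\Delta_{ij}>\theta_{i\ell}\implies m_i(t_{ij})\geq m_i(s_\ell).
\end{equation}
The implication holds because $G_i(t_{ij})\geq\Delta_{ij}>G_i(s)$ forces $t_{ij}>s$.

For $\theta>0$, define the tent function $\Lambda_\theta(a)=(\theta-|a-\theta|)_+$ and the matrix $B^\theta_{ij}=\Lambda_\theta(y_i-y_j)U_{ij}$. The function $(1-|a|/\theta)_+$ is the characteristic function of a real random variable $\eta$, whose density is a Fej\'er kernel. Therefore
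$$B^\theta=\theta\,\E\big[e^{-\mathrm{i}\eta\theta}\,e^{\mathrm{i}\eta\diag(y)}\,U\,e^{-\mathrm{i}\eta\diag(y)}\big]$$
has spectral norm at most $\theta$. Also,
\begin{equation}\label{eq:remainder}
|B_{ij}-B^\theta_{ij}|\leq|U_{ij}|\,\Delta_{ij}\,1\{\Delta_{ij}>\theta\}.
\end{equation}
In the $(i,\ell)$ term of~\eqref{eq:expansion}, we split $B$ as $(B-B^{\theta_{i\ell}})+B^{\theta_{i\ell}}$.

\emph{Large differences.} Define
$$A_{im}=\sum_{\ell:\,m_i(s_\ell)=m}c_{i\ell}|u_\ell(i)|^2,\qquad Q_{im}=\sum_{j:\,t_{ij}>0,\ m_i(t_{ij})=m}|U_{ij}|^2\Delta_{ij}t_{ij}.$$
Fix $i$ and $m$. All $\ell$ with $m_i(s_\ell)=m$ share one cutoff $\theta$. If $m_i(t_{ij})=m'$, then $\Delta_{ij}\leq2^{-m'}t_{ij}$. So, by~\eqref{eq:cutoffs} and~\eqref{eq:remainder}, row $i$ of $B-B^\theta$ has squared Euclidean norm at most $\sum_{m'\geq m}2^{-m'}Q_{im'}$. In~\eqref{eq:expansion}, this row is applied to the vector
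$$\sum_{\ell:\,m_i(s_\ell)=m}s_\ell\,\overline{u_\ell(i)}\,v_\ell,$$
whose squared Euclidean norm is at most $2^{m+1}A_{im}$. By Cauchy--Schwarz and~\eqref{eq:stochastic}, these terms contribute at most
$$\sum_{i,m}\Big(A_{im}\sum_{m'\geq m}2^{m+1-m'}Q_{im'}\Big)^{1/2}\leq\sqrt A\,\sqrt{4Q}=2\sqrt{AQ}.$$

\emph{Small differences.} Let $\pi^\theta_{i\ell}=|(B^\theta v_\ell)_i|^2/\theta^2$. With $\theta$ ranging over integer powers of two,
\begin{equation}\label{eq:pi}
\sum_i\pi^\theta_{i\ell}\leq1\quad\forall\ell,\theta,\qquad\qquad\sum_\theta\sum_\ell\pi^\theta_{i\ell}\leq2\quad\forall i.
\end{equation}
The first bound is the spectral norm estimate. For the second, Bessel's inequality bounds the sum by $\sum_j|U_{ij}|^2\sum_\theta(\Lambda_\theta(\Delta_{ij})/\theta)^2$. If $\Delta_{ij}=b\theta_0$ with $b\in(1/2,1]$ and $\theta_0$ a power of two, the inner sum equals $\frac43b^2+4(1-b)^2\leq2$. If $\Delta_{ij}=0$, it vanishes.

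By the inequality between arithmetic and geometric means, the terms involving $B^{\theta_{i\ell}}$ contribute at most
$$\sum_{i,\ell}\tfrac12s_\ell\theta_{i\ell}|u_\ell(i)|^2+\sum_{i,\ell}\tfrac12s_\ell\theta_{i\ell}\,\pi^{\theta_{i\ell}}_{i\ell}.$$
The first sum is at most $A$ by~\eqref{eq:stochastic} and~\eqref{eq:cutoffs}. In the second, each weight $\frac12s_\ell\theta_{i\ell}$ is at most $2\max\{\alpha_i,\beta_\ell\}$. For fixed $i$, the terms with $\alpha_i\geq\beta_\ell$ total at most $4\alpha_i$, by the second bound in~\eqref{eq:pi}. For fixed $\ell$, group the remaining terms by their cutoff. By the first bound in~\eqref{eq:pi}, they total at most the geometric series
$$\sum_{\theta:\ s_\ell\theta/2\leq2\beta_\ell}\tfrac12s_\ell\theta\leq4\beta_\ell.$$
By~\eqref{eq:duals}, the second sum is thus at most $4A$. This proves~\eqref{eq:bootstrap}.
\end{proof}

We may assume $\omega_f(t)<\infty$. By Lemmas~\ref{lem:differences} and~\ref{lem:budget}, Lemma~\ref{lem:commutator} applies to both $(x,g^+)$ and $(-x,g^-)$, with $\tau=2t$ and $A=\tau\omega_f(\tau)$. Hence $\|[g,U]\|_*\leq48\,\omega_f(2t)\leq96\,\omega_f(t)$. Then~\eqref{eq:reduction} gives $\omega_{\bar f\circ\lambda}\leq97\omega_f$, and~\eqref{eq:chain} gives $\omega_F\leq388\omega_f$. This proves part (a).

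Finally, we reduce part (b) to part (a). Let $f$ be permutation invariant and $m=\lfloor d/2\rfloor$. For $z\in\R^m$, put $f_0(z)=f(z,-z)$, appending a zero coordinate if $d$ is odd. Changing the sign of $z_i$ swaps two arguments of $f$, so $f_0$ is absolutely symmetric. The same then holds for
$$f_1(x):=\E\,f_0(x_S),\qquad x\in\R^d,$$
where $S$ is a uniformly random $m$-element subset of the coordinates. By~\eqref{eq:chain}, $\omega_{f_1}\leq4\omega_f$. We claim that
\begin{equation}\label{eq:traceless}
f(y)\leq f_1(3y)\qquad\text{whenever }\textstyle\sum_iy_i=0.
\end{equation}

Let $z_1\geq\dots\geq z_m$ be the $m$ largest values of $|y_i|$. For $k\leq m$, the $k$ largest entries of $y$ sum to at most $z_1+\dots+z_k$. For $k\geq d-m$, their sum is minus that of the other entries, and so is at most $z_1+\dots+z_{d-k}$. These are the corresponding sums for $(z,-z)$, padded as above, which therefore majorizes $y$. Thus $y$ is a convex combination of its permutations, and $f(y)\leq f_0(z)$.

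On the other hand, let $\chi_i$ indicate that $S$ contains the coordinate supplying $z_i$. Then $\E\chi_i=m/d\geq1/3$, so monotonicity and Jensen's inequality give
$$f_1(3y)\geq\E f_0(3\chi\odot z)\geq f_0(z).$$
This proves~\eqref{eq:traceless}.

Let $F_1$ be the lift of $f_1$ from part (a), write $\mu(X)=\tr(X)/d$, and define
$$F(X):=\tfrac12f\big(2\mu(X)\one\big)+\tfrac12F_1\big(6(X-\mu(X)I)\big).$$
This function is convex and differentiable, with $F(0)=f(0)$. Convexity of $f$ and~\eqref{eq:traceless} give $F\geq f\circ\lambda$. Since $\mu(X)\one$ is an average of permutations of $\lambda(X)$, we have $\|\mu(X)\one\|\leq\|X\|$ and $\|X-\mu(X)I\|\leq2\|X\|$. By~\eqref{eq:chain},
$$\omega_F\leq\big(\tfrac12\cdot2^2+\tfrac12\cdot12^2\cdot400\cdot4\big)\,\omega_f,$$
which proves part (b). \hfill$\Box$

\section{Proof of Theorem~\ref{thm:smoothing} -- Optimal Spectral Smoothings}\label{sec:smoothing}

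The map $x\mapsto\diag(x)$ is an isometry, so restricting any matrix smoothing proves $\delta^\star(\sigma)\leq\delta^\star(\sigma\circ\lambda)$, as in~\cite{SG2025}. For the reverse bound, the lift of a smoothing need not stay close to $\Sigma:=\sigma\circ\lambda$ away from the origin. An infimal convolution corrects this.

\begin{lemma}\label{lem:convolution}
Let $F\geq\Sigma$ be convex and differentiable, and put $P(X)=\inf_Y\{F(X-Y)+\Sigma(Y)\}$. Then $P$ is convex, its subgradients lie in $\cK$, and
$$\Sigma\leq P\leq\Sigma+F(0),\qquad P(X+H)+P(X-H)-2P(X)\leq\|H\|\,\omega_F(\|H\|).$$
If $F$ is $L$-smooth, so is $P$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:convolution}]
Subadditivity of $\Sigma$ gives $P\geq\Sigma$, and the choice $Y=X$ gives the upper bound. As an infimal convolution, $P$ is convex, and $P^*$ is the sum of $F^*$ and the indicator function of $\cK$. This places its subgradients in $\cK$. It also proves the last claim, since $L$-smoothness is equivalent to $(1/L)$-strong convexity of the conjugate in the dual norm~\cite[Theorem 5.26]{Beck2017}. Lastly,
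$$F(X+H)+F(X-H)-2F(X)=\int_0^1\ip{\nabla F(X+sH)-\nabla F(X+(s-1)H),H}ds$$
is at most $\|H\|\,\omega_F(\|H\|)$. Using a nearly optimal $Y$ for $P(X)$ at both $X\pm H$ passes this bound to $P$.
\end{proof}

Let $f$ be convex and $1$-smooth with $|f-\sigma|\leq\delta$. Averaging over permutations, as in~\cite{SG2025}, makes $f$ permutation invariant and preserves these properties. After adding $\delta$, we have $f\geq\sigma$ and $f(0)\leq2\delta$. Theorem~\ref{thm:lift}(b) gives a convex $C$-smooth $F\geq\Sigma$ with $F(0)\leq2\delta$. Lemma~\ref{lem:convolution} then gives a convex $C$-smooth $P$ with $0\leq P-\Sigma\leq2\delta$. By homogeneity of $\Sigma$, the function
$$X\mapsto C\,P(X/C)-C\delta$$
is $1$-smooth and within $C\delta$ of $\Sigma$. If $\sigma$ is absolutely symmetric, we also average over sign changes and use Theorem~\ref{thm:lift}(a), which gives $C=20$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:regret} -- Regret at Every Horizon}\label{sec:regret}

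Every $W\in\cK$ has $\ip{W,\diag(h)}\leq\sigma(h)$ for all $h$, so its diagonal lies in $K$. A matrix learner facing diagonal gains thus defines a vector learner with the same regret. This proves $R_T(K)\leq R_T(\cK)$.

For the upper bound, put $R=R_T(K)$ and $\varepsilon=R/T$. Consider martingales $M_n=\sum_{t\leq n}e_th_t$, where the $e_t$ are independent uniform signs and $h_t$ is a function of $e_1,\dots,e_{t-1}$ with $\|h_t\|\leq1$. Against the gains $e_th_t$, every learner earns zero in expectation. Hence $\E\,\sigma(M_T)\leq R$.

Let $\nu$ be a bounded stopping time, and cut time into blocks of length $T$. Conditionally on the past, the increment of the stopped martingale over a block has expected $\sigma$-value at most $R$. It is zero if the block begins after stopping. Subadditivity of $\sigma$ therefore gives
$$\E\,\sigma(M_\nu)\leq R\,\E\lceil\nu/T\rceil\leq R+\varepsilon\,\E\nu.$$
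Taking a supremum over all such martingales and stopping times, define
$$f(x):=\sup_{M,\nu}\ \E\big[\sigma(x+M_\nu)-\varepsilon\nu\big].$$
This function is convex and permutation invariant, with $\sigma\leq f\leq\sigma+R$. One admissible choice takes a step $\pm h$ and then continues nearly optimally from either outcome. Consequently,
\begin{equation}\label{eq:second-difference}
f(x+h)+f(x-h)-2f(x)\leq2\varepsilon\qquad\text{whenever }\|h\|\leq1.
\end{equation}
Convolving with a narrow centered isotropic Gaussian preserves convexity, permutation invariance, $f\geq\sigma$, and~\eqref{eq:second-difference}. So for any $\eta>0$, we may assume that $f$ is differentiable and $f(0)\leq R+\eta$.

Let $D(y,x)=f(y)-f(x)-\ip{\nabla f(x),y-x}$. By convexity and~\eqref{eq:second-difference}, $0\leq D(y,x)\leq2\varepsilon$ whenever $\|y-x\|\leq1$. If $\|y-x\|\leq1/2$ and $\|v\|\leq1/2$, then
$$\ip{\nabla f(y)-\nabla f(x),v}\leq D(y+v,x)-D(y,x)\leq2\varepsilon.$$
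Thus $\omega_f(1/2)\leq4\varepsilon$ and $\omega_f(1)\leq8\varepsilon$.

Apply Theorem~\ref{thm:lift}(b) and Lemma~\ref{lem:convolution} to obtain $P$. Given the cumulative gain $X_{t-1}=H_1+\dots+H_{t-1}$, let the matrix learner play any $W_t\in\partial P(X_{t-1})\subseteq\cK$. The subgradient inequality at $X_{t-1}-H_t$ gives
$$P(X_t)-P(X_{t-1})-\ip{W_t,H_t}\leq P(X_{t-1}+H_t)+P(X_{t-1}-H_t)-2P(X_{t-1})\leq8C\varepsilon.$$
Summing over $t$ and using $\Sigma\leq P$ bounds the regret by $P(0)+8C\varepsilon T\leq(1+8C)R+\eta$. Letting $\eta\to0$ completes the proof. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:failure} -- Failure of the Usual Lift}

We perturb $\lse$ so that each of $m=\lfloor d/2\rfloor$ coordinate pairs carries unit curvature somewhere, while no two pairs do so at the same point. Let $c=(1,1,2,2,\dots,m,m)$, with a final entry $m+1$ if $d$ is odd. Put $u_k(x)=(x_{2k-1}-x_{2k})/2$, and let $\Pi$ be the orthogonal projection onto $\one^\perp$. Fix three infinitely differentiable even functions on $\R$:
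\begin{itemize}
\item $\varphi$, with $\varphi(0)=0$, $0\leq\varphi''\leq1$, $\varphi''=0$ outside $(-1,1)$, and $\varphi'(1)=1/2$;
\item $\chi$, with values in $[0,1]$, equal to zero on $[-1,1]$ and to one outside $(-3/2,3/2)$;
\item $\zeta$, with values in $[0,1]$, supported in $(-1/3,1/3)$ and equal to one on $[-1/4,1/4]$.
\end{itemize}
For positive $\varepsilon_1,\dots,\varepsilon_m$ to be chosen, define
$$\zeta_k(x)=\prod_{i=1}^d\zeta\big((\Pi(x-c))_i\big)\prod_{j<k}\chi\big(u_j(x)/\varepsilon_j\big),\qquad p(x)=\sum_{k=1}^m\varepsilon_k^2\,\varphi\big(u_k(x)/\varepsilon_k\big)\,\zeta_k(x).$$
The function $p$ is invariant under permutations fixing $c$ and is supported in the set $\Omega=\{x:\|\Pi(x-c)\|_\infty\leq1/3\}$. The corresponding sets around distinct rearrangements of $c$ are disjoint. Copying $p$ to each of them gives a smooth permutation invariant function, which we still call $p$. By symmetry, it suffices to estimate it on $\Omega$.

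The quantity $\ip{h,\nabla^2\lse(x)h}$ is the variance of the entries of $h$ under the probabilities $\nabla\lse(x)$. It is at most $\|h\|_\infty^2$. On $\Omega$, those probabilities are bounded away from zero, so it is at least $\rho\|\Pi h\|_\infty^2$ for some $\rho\in(0,1/4]$ depending only on $d$. Also on $\Omega$,
\begin{equation}\label{eq:perturbation}
\ip{h,\nabla^2p(x)h}=\sum_{k=1}^m\varphi''\big(u_k(x)/\varepsilon_k\big)\,\zeta_k(x)\,u_k(h)^2+\sum_{k=1}^mE_k(x,h),
\end{equation}
where $E_k$ collects the terms in which $\zeta_k$ is differentiated.

The $k$th term of the first sum vanishes unless $k$ is the first index with $|u_k(x)|\leq\varepsilon_k$. Hence that sum lies in $[0,\|h\|_\infty^2]$. Every term of $E_k$ contains either $\varepsilon_k^2\varphi(u_k/\varepsilon_k)$ or $\varepsilon_k\varphi'(u_k/\varepsilon_k)$, and both have magnitude at most $\varepsilon_k$ on $\Omega$. Since $u_k$ and $\zeta_k$ are invariant under shifts along $\one$,
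$$|E_k(x,h)|\leq N_k\,\varepsilon_k\|\Pi h\|_\infty^2,$$
where $N_k$ depends only on $d$ and $\varepsilon_1,\dots,\varepsilon_{k-1}$. We can therefore choose the $\varepsilon_k$ successively so that $\sum_kN_k\varepsilon_k\leq\rho$ and $\sum_k\varepsilon_k\leq1/10$.

Put $q=\lse+p$. By~\eqref{eq:perturbation} and $\|\Pi h\|_\infty\leq2\|h\|_\infty$, we have $0\leq\ip{h,\nabla^2q(x)h}\leq3\|h\|_\infty^2$ everywhere. Moreover, $0\leq q-\smax\leq\ln(d)+1/10$. Thus $f(x)=3q(x/3)$ is convex, permutation invariant, and $1$-smooth, and it has the claimed error.

It remains to bound the curvature of $f\circ\lambda$ from below. Let $X(s)$ be block diagonal with blocks
$$\begin{pmatrix}k+2\varepsilon_k&s\\s&k-2\varepsilon_k\end{pmatrix},\qquad k=1,\dots,m,$$
and a final entry $m+1$ if $d$ is odd. This is a line with unit speed in the spectral norm. The $k$th block has eigenvalues $k\pm\sqrt{4\varepsilon_k^2+s^2}$. For $s$ near zero, every $\zeta_k$ equals one at this vector of eigenvalues, listed by block. Hence
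$$\frac{d^2}{ds^2}\,p(\lambda(X(s)))\Big|_{s=0}=\sum_{k=1}^m\varepsilon_k\varphi'(2)\cdot\frac1{2\varepsilon_k}=\frac m4.$$
Since $\lse\circ\lambda$ is convex, the smoothness constant of $q\circ\lambda$ is at least $m/4$. That of $f\circ\lambda$ is therefore at least $m/12$. \hfill$\Box$

{\small
\begin{thebibliography}{99}
\bibitem{Nesterov2005} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103:127--152, 2005.
\bibitem{Beck2012} A.~Beck and M.~Teboulle. Smoothing and first order methods: A unified framework. \emph{SIAM Journal on Optimization}, 22:557--580, 2012.
\bibitem{Warmuth2007} M.~K. Warmuth. When is there a free matrix lunch? In \emph{Conference on Learning Theory}, 2007.
\bibitem{SG2025} T.~Samakhoana and B.~Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825, 2025.
\bibitem{Davis1957} C.~Davis. All convex invariant functions of Hermitian matrices. \emph{Archiv der Mathematik}, 8:276--278, 1957.
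\bibitem{Lewis1996} A.~S. Lewis. Convex analysis on the Hermitian matrices. \emph{SIAM Journal on Optimization}, 6:164--177, 1996.
\bibitem{LewisSendov2001} A.~S. Lewis and H.~S. Sendov. Twice differentiable spectral functions. \emph{SIAM Journal on Matrix Analysis and Applications}, 23:368--386, 2001.
\bibitem{SGcones} T.~Samakhoana and B.~Grimmer. The optimal smoothings of sublinear functions and convex cones. arXiv preprint, 2025.
\bibitem{Nesterov2007} Y.~Nesterov. Smoothing technique and its applications in semidefinite optimization. \emph{Mathematical Programming}, 110:245--259, 2007.
\bibitem{Hendrych2026} D.~Hendrych, M.~Besan\c{c}on, and S.~Pokutta. Discrete eigenvalue optimization from entropic smoothing and first-order methods. arXiv:2608.27024, 2026.
\bibitem{JN2008} A.~Juditsky and A.~Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.
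\bibitem{KST2012} S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari. Regularization techniques for learning with matrices. \emph{Journal of Machine Learning Research}, 13:1865--1890, 2012.
\bibitem{TJ1974} N.~Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ ($1\leq p<\infty$). \emph{Studia Mathematica}, 50:163--182, 1974.
\bibitem{BCL1994} K.~Ball, E.~A. Carlen, and E.~H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae}, 115:463--482, 1994.
\bibitem{GTJ1983} D.~J.~H. Garling and N.~Tomczak-Jaegermann. The cotype and uniform convexity of unitary ideals. \emph{Israel Journal of Mathematics}, 45:175--197, 1983.
\bibitem{TJ1984} N.~Tomczak-Jaegermann. Uniform convexity of unitary ideals. \emph{Israel Journal of Mathematics}, 48:249--254, 1984.
\bibitem{AP2016} A.~B. Aleksandrov and V.~V. Peller. Operator Lipschitz functions. \emph{Russian Mathematical Surveys}, 71:605--702, 2016.
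\bibitem{WK2008} M.~K. Warmuth and D.~Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. \emph{Journal of Machine Learning Research}, 9:2287--2320, 2008.
\bibitem{Pisier1975} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel Journal of Mathematics}, 20:326--350, 1975.
\bibitem{SST2011} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{Advances in Neural Information Processing Systems}, 2011.
\bibitem{Bhatia1997} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Beck2017} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{Lewis1995} A.~S. Lewis. The convex analysis of unitarily invariant matrix functions. \emph{Journal of Convex Analysis}, 2:173--183, 1995.
\end{thebibliography}
}

\appendix
\section{Rectangular Matrices -- A Reduction to Theorem~\ref{thm:lift}}\label{app:rect}

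Let $m\leq n$, and let $s(X)\in\R^m$ denote the singular values of a real or complex $m\times n$ matrix. We use the real inner product $\operatorname{Re}\tr(Y^*X)$.

\begin{proposition}\label{prop:rect}
Let $f\colon\R^m\to\R$ be convex, differentiable, and absolutely symmetric. Then some convex differentiable $F$ on $m\times n$ matrices has $f(s(X))\leq F(X)\leq f(12s(X))$ and $\omega_F\leq C\omega_f$ in every absolutely symmetric norm, where $C$ is an absolute constant.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:rect}]
Equip $\R^{3m}$ with the norm $\max_{|S|=m}\|z_S\|$, and define $f_2(z)=\E f(3z_S)$ for a uniformly random $m$-element set $S$. This function is convex and absolutely symmetric, with $\omega_{f_2}\leq9\omega_f$. Put
$$F(X)=\bar f_2(2z),\qquad z=(s(X),-s(X),0)\in\R^{3m}.$$
Keeping only the coordinates of $S$ in the first block and applying Jensen's inequality gives $F(X)\geq f_2(z)\geq f(s(X))$. Each $z_S$ is a sum of two signed rearrangements of subvectors of $s(X)$, padded with zeros. Hence $F(X)\leq f_2(2z)\leq f(12s(X))$.

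The function $F$ has the form $b\circ s$ with $b$ convex, differentiable, and absolutely symmetric. By~\cite{Lewis1995}, it is convex and differentiable, with gradient $U\diag(\nabla b(s))V^*$ at a singular value decomposition $U\diag(s)V^*$. Since $\partial_ib(s)=0$ when $s_i=0$, the rows of $\nabla F(X)$ lie in the row space of $X$.

To bound $\omega_F$, we may append zero columns and assume $n\geq2m$. After a unitary change of columns, any two matrices and their gradients are supported on the first $2m$ columns. It therefore suffices to treat $n=2m$. In that case, $F$ is the lift~\eqref{eq:lift} of $f_2$ composed with the linear map
$$X\mapsto\begin{pmatrix}0&X\\X^*&0\end{pmatrix},$$
which has norm at most two. Theorem~\ref{thm:lift}(a) and~\eqref{eq:chain} give $\omega_F\leq4\cdot400\cdot9\,\omega_f$.
\end{proof}

When $K\subset\R^m$ is invariant under both permutations and sign changes, the functions $f$ in Sections~\ref{sec:smoothing} and~\ref{sec:regret} can be taken absolutely symmetric. Using Proposition~\ref{prop:rect} in place of Theorem~\ref{thm:lift}, those proofs give both comparisons for $\sigma\circ s$ and $\{W:s(W)\in K\}$, with constants independent of $m$, $n$, $K$, and the norm.

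\end{document}
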